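# An Exact Rule for Lifting Facets from Facility Location to Multiple Allocation Hub Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the rule by which Hamacher, Labbé, Nickel and Sonneborn lift facets of the uncapacitated facility location polytope (UFL) to the uncapacitated multiple allocation hub location polytope (UHL). A short argument gives the dimension of every lifted face: the codimension grows by the number of two-hub routes that the face does not use. This yields a necessary and sufficient condition for the lifted inequality to define a facet. It also shows that the lifting theorem in their report of 2000 is false when its hypothesis is imposed on pairs of distinct hubs, as its applications require. We give a counterexample with ten hubs and five commodities, and we prove the theorem under the additional assumption that its original proof uses tacitly. The three classes of lifted facets and both projection theorems of the report follow as well.

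**Keywords:** hub location, facility location, polytopes, facets, lifting, projection.

## 1 Introduction

In the uncapacitated multiple allocation hub location problem (UHL), one opens a set of hubs and sends each commodity through one or two of them. Forbidding the routes through two hubs leaves the uncapacitated facility location problem (UFL). Many facets of the UFL polytope are known (see e.g. [Cornuéjols and Thizy, 1982], [Cho et al., 1983a], [Cho et al., 1983b], [Galli et al., 2018]), so it is useful to know which of them carry over to UHL.

[Hamacher et al., 2000] proposed to give each two-hub route the larger of the coefficients of its two hubs. In this way they strengthened the formulation of [Skorin-Kapov et al., 1996]. Related formulations and inequalities appear in [Marín et al., 2006], [Landete and Peiró, 2024] and [Fernández and Zerega, 2025].

The main result of [Hamacher et al., 2000], Theorem 3.4, asserts that this rule takes facets other than non-negativity constraints to facets, provided the coefficients satisfy a condition (∗) recalled in Section 3. We call that paper *the report*. We have not been able to compare its statement with the one in the journal version [Hamacher et al., 2004], and our remarks on correctness concern the report only.

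Our aim is a simpler proof of the lifting theorem. **In its intended reading, however, the printed theorem is false and so cannot be proved at full strength** (Proposition 3.7). We prove instead an exact criterion, Theorem 3.3, which covers every case in which the printed conclusion holds.

The proof rests on one description of the affine hull of the lifted face. It needs no case distinction on the coefficients, no triangular matrix of points and no prior knowledge of the dimension of either polytope. Its basic step, moving a commodity to the better of its two hubs, comes from the report, where it serves to prove validity and to project facets. Gaining one dimension for each new variable is likewise familiar from sequential lifting [Padberg, 1973]. What we add is the exact count and its consequences.

Section 2 fixes the notation. Section 3 contains the criterion, its applications and the counterexample. In Section 4 we deduce the projection theorems, and Section 5 concludes.

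## 2 Integer Formulations of UHL and UFL

Let $\mathcal H$ be a set of $n\ge2$ potential hubs and $\mathcal K$ a set of $q\ge2$ commodities. We write $Y_j=1$ if hub $j$ is open, and $X_{ijk}=1$ if commodity $k$ travels first through $i$ and then through $j$. Let $\mathcal Z_{UHL}$ consist of the 0/1 vectors $(X,Y)$ with

$$\sum_{i,j\in\mathcal H}X_{ijk}=1\qquad\text{for all }k\in\mathcal K,\tag{1}$$

$$\sum_{j\in\mathcal H}X_{ijk}\le Y_i,\qquad \sum_{j\in\mathcal H}X_{jik}\le Y_i\qquad\text{for all }i\in\mathcal H,\ k\in\mathcal K.\tag{2}$$

Such a point *uses* the route $(i,j,k)$ if $X_{ijk}=1$. The set of two-hub routes is

$$\mathcal R:=\{(i,j,k): i,j\in\mathcal H,\ i\ne j,\ k\in\mathcal K\}.$$

Let $\mathcal Z_{UFL}\subseteq\mathcal Z_{UHL}$ consist of the points that use no route of $\mathcal R$. In the variables $x_{jk}:=X_{jjk}$ and $y_j:=Y_j$, these are exactly the 0/1 solutions of the UFL constraints $\sum_jx_{jk}=1$ and $x_{jk}\le y_j$. This identification is the map $\sigma$ of the report. Taking convex hulls gives the polytopes $\mathcal P_{UFL}\subseteq\mathcal P_{UHL}$.

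A facet is a *non-negativity facet* if it is the face $x_{jk}=0$ of $\mathcal P_{UFL}$, or the face $X_{ijk}=0$ of $\mathcal P_{UHL}$, for some choice of indices. These faces are proper, so no other facet lies in one of them. Hence on any other facet each variable $x_{jk}$ (respectively $X_{ijk}$) equals 1 at some integer point.

## 3 Lifting from UFL to UHL

Throughout this section let

$$\sum_{j\in\mathcal H}\sum_{k\in\mathcal K}a_{jk}x_{jk}+\sum_{j\in\mathcal H}b_jy_j\le d\tag{3}$$

be a valid inequality for $\mathcal P_{UFL}$, with arbitrary real coefficients. Its *lifting* is

$$L(X,Y):=\sum_{i,j\in\mathcal H}\sum_{k\in\mathcal K}\max\{a_{ik},a_{jk}\}X_{ijk}+\sum_{j\in\mathcal H}b_jY_j\le d.\tag{4}$$

The two inequalities agree on $\mathcal P_{UFL}$. Let $\mathcal F_{UFL}$ and $\mathcal F_{UHL}$ be the subsets of the two polytopes on which $L=d$. A *tight point* is a point of $\mathcal Z_{UHL}$ with $L=d$. Let $\mathcal T\subseteq\mathcal R$ be the set of two-hub routes used by at least one tight point. Reversing a route does not change $L$, so $\mathcal T$ is closed under exchanging $i$ and $j$.

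**Lemma 3.1** *Inequality (4) is valid for $\mathcal P_{UHL}$, and*

$$\dim\mathcal F_{UHL}=\dim\mathcal F_{UFL}+|\mathcal T|.$$

**Proof:** For each $r=(i,j,k)\in\mathcal R$ choose $h\in\{i,j\}$ with $a_{hk}=\max\{a_{ik},a_{jk}\}$. Put $v_r:=e_{ijk}-e_{hhk}$, where $e_{ijk}$ is the unit vector of $X_{ijk}$. Then $L(v_r)=0$. If $z\in\mathcal Z_{UHL}$ uses $r$, then $h$ is open, so $z-v_r\in\mathcal Z_{UHL}$. Treating each commodity in turn, we can write every $z\in\mathcal Z_{UHL}$ as

$$z=z_0+\sum_{r\in\mathcal R\text{ used by }z}v_r,\qquad z_0\in\mathcal Z_{UFL},\qquad L(z)=L(z_0)\le d.\tag{5}$$

This proves validity, and also the inclusion "$\subseteq$" in

$$\operatorname{aff}\mathcal F_{UHL}=\operatorname{aff}\mathcal F_{UFL}+\operatorname{span}\{v_r:r\in\mathcal T\}.$$

The opposite inclusion holds because $\mathcal F_{UFL}\subseteq\mathcal F_{UHL}$ and each $v_r$ with $r\in\mathcal T$ is the difference of two tight points $z$ and $z-v_r$. Finally, the coordinate $X_r$ is 1 on $v_r$ and vanishes on $\mathcal F_{UFL}$ and on every other $v_s$. So each $v_r$ adds exactly one dimension. □

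**Corollary 3.2** *We have $\dim\mathcal P_{UHL}=\dim\mathcal P_{UFL}+|\mathcal R|$. With codimensions taken in the respective polytopes,*

$$\operatorname{codim}\mathcal F_{UHL}=\operatorname{codim}\mathcal F_{UFL}+|\mathcal R\setminus\mathcal T|.\tag{6}$$

**Proof:** The first equation is Lemma 3.1 for the inequality $0\le0$, for which $\mathcal T=\mathcal R$. Subtracting from it the equation of Lemma 3.1 for (3) gives (6). □

**Theorem 3.3** *The lifting (4) defines a facet of $\mathcal P_{UHL}$ if and only if (3) defines a facet of $\mathcal P_{UFL}$ and the following condition holds:*

> (C) *Whenever $i\ne j$ and $a_{ik}\ge a_{jk}$, some tight point of $\mathcal Z_{UFL}$ has $x_{ik}=y_j=1$.*

**Proof:** The number $|\mathcal R\setminus\mathcal T|$ is even, since routes can be reversed. By (6), therefore, $\mathcal F_{UHL}$ is a facet if and only if $\mathcal F_{UFL}$ is a facet and $\mathcal T=\mathcal R$.

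It remains to see that (C) means $\mathcal T=\mathcal R$. Let $i\ne j$ and $a_{ik}\ge a_{jk}$. A point as in (C) stays feasible and tight when $k$ is moved to $(i,j)$ or to $(j,i)$. Conversely, a tight point using $(i,j,k)$ stays tight when $k$ is moved to $(i,i)$, and (5) then gives a point $z_0$ as in (C). □

We now compare this with Theorem 3.4 of the report. That theorem claims that (4) defines a facet whenever (3) defines a facet other than a non-negativity facet and

> (∗) any two distinct hubs can be named $i,j$ so that $b_j\ge\min\{a_{ik'}-a_{jk'},0\}$ for some $k'\in\mathcal K$.

The report phrases (∗) as a condition on all sets $\{i,j\}$. One could also read it as requiring both orders, or as including $i=j$. We settle all three readings below.

Case (b) of the proof in the report moves two commodities away from the same hub. The starting point, however, was chosen only so that one of them is assigned to that hub. Supplying the missing assumption gives a correct statement.

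**Corollary 3.4** *Let (3) define a facet of $\mathcal P_{UFL}$. Suppose that for each $k\in\mathcal K$, any two distinct hubs can be named $i,j$ so that, for some $k'\in\mathcal K$ (possibly $k'=k$),*

1. *$b_j\ge\min\{a_{ik'}-a_{jk'},0\}$, and*
2. *some tight point of $\mathcal Z_{UFL}$ has $x_{ik}=x_{ik'}=1$.*

*Then (4) defines a facet of $\mathcal P_{UHL}$.*

**Proof:** In that tight point, open $j$ if it is closed, and move $k$ and $k'$ to $(i,j)$. Moving $k'$ raises $L$ by $\max\{a_{jk'}-a_{ik'},0\}\ge-b_j$, which makes up for any loss from opening $j$. Moving $k$ does not lower $L$. Since (4) is valid, the new point is tight. Thus $\mathcal T=\mathcal R$, and (6) applies. □

In two cases the added assumption can be checked directly from the coefficients.

**Corollary 3.5** *Let (3) define a facet of $\mathcal P_{UFL}$ other than a non-negativity facet. Then (4) defines a facet of $\mathcal P_{UHL}$ if*

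*(a) at most one $b_j$ is negative, or*

*(b) condition (∗) holds and $b_i+\sum_ka_{ik}=d$ for all $i\in\mathcal H$.*

**Proof:** We apply Corollary 3.4. For (a), name the two hubs so that $b_j\ge0$ and take $k'=k$. A tight point with $x_{ik}=1$ exists by the last paragraph of Section 2. For (b), the point at which only $i$ is open is tight and assigns every commodity to $i$. □

If (∗) is read as including $i=j$, it says that all $b_j\ge0$. In that reading the theorem of the report is contained in Corollary 3.5(a). But that reading excludes the report's own applications (8) and (9) below.

For the applications we take the same known facets of $\mathcal P_{UFL}$ as the report does. These are $y_j\le1$ and $x_{jk}\le y_j$ [Cornuéjols et al., 1990], and $\sum_j(y_j+x_{jk(j)})\ge2$ for $n\ge3$ and pairwise distinct commodities $k(j)$, $j\in\mathcal H$ [Aardal et al., 1996].

**Corollary 3.6** ([Hamacher et al., 2000]) *For all $j\in\mathcal H$ and $k\in\mathcal K$, the inequalities*

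$$Y_j\le1,\tag{7}$$

$$X_{jjk}+\sum_{i\ne j}(X_{ijk}+X_{jik})\le Y_j\tag{8}$$

*define facets of $\mathcal P_{UHL}$. If $q\ge n\ge3$ and the commodities $k(j)$ are pairwise distinct, then so does*

$$\sum_{j\in\mathcal H}(Y_j+X_{jjk(j)})\ge2.\tag{9}$$

**Proof:** These are the liftings of the three facets just listed. None of the three is a non-negativity facet: every point with all hubs open is tight for the first, and every point with a single open hub is tight for the other two. Corollary 3.5(a) gives (7) and (8). For (9) we have $a_{jk(j)}=b_j=-1$, all other $a_{jk}=0$, and $d=-2$. So (∗) holds with $k'=k(i)$, and Corollary 3.5(b) applies. □

We close the section by showing that (∗) alone is not enough. Let $\mathcal K=\{1,\dots,5\}$ be the vertices of the complete graph $K_5$, let $\mathcal H$ be its ten edges, and consider

$$\sum_{j\in\mathcal H}\sum_{k\in j}x_{jk}-\sum_{j\in\mathcal H}y_j\le2.\tag{10}$$

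UFL inequalities of this covering type go back to [Cho et al., 1983a] and [Cho et al., 1983b]. We verify the properties we need directly.

**Proposition 3.7** *Inequality (10) defines a facet of $\mathcal P_{UFL}$ other than a non-negativity facet. It satisfies (∗) for both orders of every pair of distinct hubs. Its lifting does not define a facet of $\mathcal P_{UHL}$.*

**Proof:** With $s$ open edges, the left side is at most $\min\{2s,5\}-s\le2$, and it is less than 2 for $s=1$. So (10) is valid and defines a proper face. Every ordering $k,u,v,w,t$ of the five vertices gives tight points of two kinds:

- (A) Open the edges $ku$, $kv$, $wt$, and assign each vertex to an open edge containing it.
- (B) Open the edges $uv$, $wt$, assign to each its two ends, and assign $k$ to $uv$.

Every $x_{jk}$ equals 1 at one of these points, so the face is not a non-negativity facet.

Let $\sum\alpha_{jk}x_{jk}+\sum\beta_jy_j=\delta$ hold on the face. In (A) the vertex $k$ may be assigned to either $ku$ or $kv$, so $\alpha_{ku,k}=\alpha_{kv,k}$. After subtracting multiples of the equations $\sum_jx_{jk}=1$, we may thus assume that $\alpha_{jk}=0$ whenever $k\in j$. Now (A) gives

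$$\beta_{ku}+\beta_{kv}+\beta_{wt}=\delta.$$

Exchanging $k$ and $u$ shows that $\beta_{kv}=\beta_{uv}$. Hence all $\beta_j$ have a common value $\beta$, and $\delta=3\beta$. Then (B) gives $\alpha_{uv,k}=\beta$. So the equation is a multiple of

$$\sum_{j\in\mathcal H}\sum_{k\notin j}x_{jk}+\sum_{j\in\mathcal H}y_j=3.$$

Since $\sum_{j,k}x_{jk}=5$, this is (10) with equality. Therefore the face is a facet.

For distinct edges $i,j$ choose $k'\in j\setminus i$. Then $a_{ik'}-a_{jk'}=-1=b_j$, so (∗) holds in both orders.

Finally take $i=\{1,2\}$, $j=\{1,3\}$ and $k=4$, so that $a_{ik}=a_{jk}=0$. Consider an integer point with $x_{ik}=y_j=1$. Vertex 4 contributes nothing to (10). If only $i$ and $j$ are open, the left side is at most $3-2=1$. Otherwise it is at most $4-3=1$. So (C) fails, and by Theorem 3.3 the lifting does not define a facet. □

## 4 Projecting from UHL to UFL

The "only if" part of Theorem 3.3 also gives the results of the report in the opposite direction. In this section let

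$$\sum_{i,j\in\mathcal H}\sum_{k\in\mathcal K}A_{ijk}X_{ijk}+\sum_{j\in\mathcal H}b_jY_j\le d\tag{11}$$

define a facet of $\mathcal P_{UHL}$ other than a non-negativity facet, and let (3) have the same $b_j$ and $d$.

**Theorem 4.1** *Suppose that (3) is valid for $\mathcal P_{UFL}$ and that $A_{ijk}\le\max\{a_{ik},a_{jk}\}$ for all $i,j,k$. Then (11) is the lifting of (3), and (3) defines a facet of $\mathcal P_{UFL}$.*

**Proof:** Given $i,j,k$, take an integer point $z$ on the facet (11) with $X_{ijk}=1$. By Lemma 3.1 and the assumption on the coefficients,

$$d\ge L(z)\ge d+\max\{a_{ik},a_{jk}\}-A_{ijk}.$$

Hence $A_{ijk}=\max\{a_{ik},a_{jk}\}$ for all $i,j,k$, and Theorem 3.3 applies. □

**Corollary 4.2** ([Hamacher et al., 2000], Theorems 4.1 and 4.2) *Inequality (3) defines a facet of $\mathcal P_{UFL}$ in each of the following cases.*

*(a) $A_{ijk}\le\max\{A_{iik},A_{jjk}\}$ for all $i,j,k$, and $a_{jk}:=A_{jjk}$.*

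*(b) Each $k$ has a hub $i_k$ with $b_{i_k}\ge0$ and $A_{ijk}\le A_{i_kjk}$ for all $i,j$, and $a_{jk}:=A_{i_kjk}$.*

**Proof:** In both cases $A_{ijk}\le\max\{a_{ik},a_{jk}\}$, so only the validity of (3) has to be checked. In case (a), inequality (3) is the restriction of (11) to $\mathcal P_{UFL}$. In case (b), take a point of $\mathcal Z_{UFL}$, open all hubs $i_k$, and move each commodity $k$ from its route $(j,j)$ to $(i_k,j)$. As $b_{i_k}\ge0$, the left side of (3) at the old point is at most the left side of (11) at the new point, and hence at most $d$. □

## 5 Conclusions

Formula (6) accounts for both lifting and projection: a lifted face falls short of the codimension of the original face by one dimension for each two-hub route that it does not use. Condition (∗) on distinct hubs does not ensure that all routes are used, whereas condition (C) says exactly this.

The facets (7)–(9), and the strengthened formulation that the report builds on (8), are unaffected by the counterexample. When the rule is applied to further classes of UFL facets, validity is automatic, but the facet property requires a check of (C).
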